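\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Id}{Id}
\allowdisplaybreaks

\begin{document}

\title{On alternating projections in optimal control: the double integrator, a spectral threshold, and Dykstra's algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The control of least energy that steers a linear system between two states under a pointwise bound is the projection of $0$ onto the intersection of an affine subspace and a box. Dykstra's algorithm finds it. Bauschke, Burachik and Kaya observed numerically that, for the double integrator, the method of alternating projections (MAP) appears to find it too.

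We prove that the two algorithms, started at $0$, generate the same iterates for the double integrator. We then determine the controllable, time-invariant, single-input systems with real eigenvalues for which MAP, started at $0$, finds the optimal control for all horizons and all feasible boundary data. They are the systems of order one, and those of order two with a zero eigenvalue or with eigenvalue ratio in $[1/4,4]$. For arbitrary eigenvalues and sufficiently short horizons, the condition is order one, or order two with nonnegative determinant.
\end{abstract}

\section{Introduction}

Consider a linear system of order $n\geq1$,
\begin{equation}\label{e:sys}
\boxed{\ \xi'=D\xi+u\,\mathbf b,\quad\text{where $D\in\RR^{n\times n}$, $\mathbf b\in\RR^n$, and $(D,\mathbf b)$ is controllable.}\ }
\end{equation}
Fix a horizon $T>0$ and boundary data $\xi(0),\xi(T)$. In $X=L^2[0,T]$, let $V$ be the $n$-dimensional space of functions $t\mapsto\scal{\eta}{e^{(T-t)D}\mathbf b}$, where $\eta\in\RR^n$. A control $u$ meets the boundary data if and only if $P_Vu=v$, for a certain $v\in V$, and every $v\in V$ arises from some data. After scaling the bound on the control, the constraints are
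\begin{equation}\label{e:AB}
\boxed{\ A=\{u\in X\mid P_Vu=v\}\quad\text{and}\quad B=\{u\in X\mid |u|\leq1\text{ a.e.}\}.\ }
\end{equation}
The data are \emph{feasible} if $A\cap B\neq\varnothing$. The control of minimum energy is then $P_{A\cap B}(0)$.

Both projectors are explicit: $P_Au=u+v-P_Vu$, and $P_B$ clips pointwise to $[-1,1]$. As $A$ is affine, \emph{Dykstra's algorithm} needs only one auxiliary sequence. It starts from $b_0=q_0=0$ and sets
\begin{equation}\label{e:dyk}
a_{k+1}=P_Ab_k,\qquad b_{k+1}=P_B(a_{k+1}+q_k),\qquad q_{k+1}=a_{k+1}+q_k-b_{k+1}.
\end{equation}

\begin{fact}\label{f:BD}{\rm\bf (Boyle--Dykstra)} (See \cite{BD}.)
If $A\cap B\neq\varnothing$, then $b_k\to P_{A\cap B}(0)$ in norm.
\end{fact}

Discarding $(q_k)$ gives the \emph{method of alternating projections (MAP)}:
\begin{equation}\label{e:map}
u_0=0,\qquad u_{k+1}=P_BP_Au_k.
\end{equation}

\begin{fact}{\rm\bf (Bregman)} (See \cite{Bregman}.)
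If $A\cap B\neq\varnothing$, then $(u_k)$ has a weak limit in $A\cap B$.
\end{fact}

We say that the two algorithms \emph{coincide} if $u_k=b_k$ for all $k$. We say that MAP \emph{fails} if the data are feasible and its limit is not $P_{A\cap B}(0)$.

General theory gives no reason for MAP to minimize anything. Nevertheless, Bauschke, Burachik and Kaya \cite[Section~6]{BBK} reported that it seems to reach the optimal control of the double integrator. Bauschke, Burachik, Herman and Kaya \cite{BBHK} then compared the algorithms for a line and a square in the plane. They found starting points for which the algorithms coincide, and others for which Dykstra's algorithm stalls. They asked for further cases in which MAP finds the projection and, citing the experiments in \cite{BBK}, for a higher-dimensional version of their results. Stalling is studied further in \cite{VK}, and projection methods for other linear systems in \cite{BCK}. We know of no earlier proof of the observation in \cite{BBK}.

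\emph{Our aim is to prove this observation and to find out how far it extends. We show that: (1) the algorithms coincide for the double integrator; (2) if $D$ has real eigenvalues, then MAP succeeds for all horizons and feasible data exactly when $n=1$, or $n=2$ and the eigenvalues include $0$ or have ratio in $[1/4,4]$; and (3) for arbitrary $D$ and sufficiently small $T$, MAP succeeds for all feasible data exactly when $n=1$, or $n=2$ and $\det D\geq0$.}

All results concern the starting point $0$. Second-order systems whose eigenvalues are neither real nor purely imaginary are not classified on long horizons.

Section~\ref{s:coin} gives a geometric condition for coincidence, which also yields examples of every finite codimension. Sections~\ref{s:two} and \ref{s:obs} contain auxiliary results. The main results are in Section~\ref{s:main}, and Section~\ref{s:conc} lists open problems.

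We write $\med(\cdot,\cdot,\cdot)$ for the median of three numbers; it is nondecreasing in each argument and commutes with multiplication by any real number. We put $Q=\Id-P_B$, so that $Qu=\med(0,u-1,u+1)$ pointwise.

\section{Coincidence of MAP and Dykstra's algorithm}\label{s:coin}

In this section, $X=L^2(\Omega,\nu)$ for a finite measure $\nu$, and $V$ is any finite-dimensional space of bounded measurable functions on $\Omega$ in which only $0$ vanishes almost everywhere. We keep \eqref{e:AB}--\eqref{e:map}. For $t\in\Omega$, let $K_t\in V$ satisfy $\scal{K_t}{p}=p(t)$ for all $p\in V$. Thus $(P_Vu)(t)=\scal{K_t}{u}$ for $u\in X$. For $\mu\in V$, set
\[
S(\mu)=\{t\in\Omega\mid |\mu(t)|>1\},\qquad C(\mu)=\{r\in V\mid r\mu\geq0\text{ on }S(\mu)\}.
\]
We say that $V$ has the \emph{sign property} if
\begin{equation}\label{e:sign}
\boxed{\ \mu\in V,\ r\in C(\mu)\quad\Longrightarrow\quad P_V\med(0,r,Q\mu)\in C(\mu).\ }
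\end{equation}
The next lemma combines the dual form of Dykstra's algorithm \cite{GM,Han} with the criterion of \cite[Lemma~2.8]{BBHK}.

\begin{lemma}\label{l:coin}
If $V$ has the sign property, then the two algorithms coincide for every $v\in V$, feasible or not.
\end{lemma}
\begin{proof}
Put $\lambda_k=b_k+q_k$ and $r_k=v-P_Vb_k$. By \eqref{e:dyk}, we have $\lambda_0=0$, $b_k=P_B\lambda_k$, and $\lambda_{k+1}=\lambda_k+r_k\in V$. Hence
\[
r_{k+1}=r_k-P_V(b_{k+1}-b_k)=P_V(Q\lambda_{k+1}-Q\lambda_k).
\]
We have $r_0\in C(0)=V$. Suppose that $r_k\in C(\lambda_k)$. Where $|\lambda_k|>1$, the difference $Q\lambda_{k+1}-Q\lambda_k$ equals $r_k$ and lies between $0$ and $Q\lambda_{k+1}$. Elsewhere, it equals $Q\lambda_{k+1}$ and lies between $0$ and $r_k$. So this difference is $\med(0,r_k,Q\lambda_{k+1})$, and $r_k\in C(\lambda_{k+1})$. By \eqref{e:sign}, $r_{k+1}\in C(\lambda_{k+1})$.

Thus $r_k\in C(\lambda_k)$ for all $k$. Checking pointwise, we obtain
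$b_{k+1}=P_B(\lambda_k+r_k)=P_B(b_k+r_k)=P_BP_Ab_k$.
\end{proof}

\begin{remark}\label{r:one}
Every one-dimensional $V$ has the sign property, since $\scal{\med(0,r,Q\mu)}{\mu}\geq0$.
\end{remark}

Call $V$ \emph{tight} if for every $t\in\Omega$ there is $p\in V$ with $p(t)=1=\sup|p|$. When $\Omega$ is finite, this says that $V$ meets every facet of the box. Call $f\colon V\to\RR$ \emph{homogeneous} if $f(cw)=cf(w)$ for all $c\in\RR$ and $w\in V$. Let $\pi_t$ be the orthogonal projector of $V$ onto $V\cap\{K_t\}^\perp$. Call $V$ \emph{balanced} if
\begin{equation}\label{e:bal}
\int_\Omega K_t(\tau)\,f(\pi_tK_\tau)\,d\nu(\tau)=0
\end{equation}
for every $t\in\Omega$ and every continuous homogeneous $f$.

\begin{theorem}\label{t:tight}{\rm\bf (a condition for coincidence)}
If $V$ is tight and balanced, then it has the sign property.
\end{theorem}
\begin{proof}
Define a norm on $V$ by $N(w)=\max\{\scal{p}{w}\mid p\in V,\ \sup|p|\leq1\}$. Tightness says that $N(K_\tau)=1$ for every $\tau$. Let $r\in C(\mu)$ and $e=\med(0,r,Q\mu)$, and put
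\[
f(w)=\med\Big(0,\ \scal rw,\ \med\big(0,\scal\mu w-N(w),\scal\mu w+N(w)\big)\Big).
\]
Then $f$ is continuous and homogeneous, and $f(K_\tau)=e(\tau)$.

Suppose that $\mu(t)>1$, so that $r(t)\geq0$. The functions $\scal r\cdot$ and $\scal\mu\cdot\pm N$ are nondecreasing in the direction $K_t$, and therefore so is $f$. Since $K_\tau-\pi_tK_\tau=K_t(\tau)K_t/\|K_t\|^2$, it follows that
\[
K_t(\tau)\big(f(K_\tau)-f(\pi_tK_\tau)\big)\geq0\qquad(\tau\in\Omega).
\]
Integration and \eqref{e:bal} give $(P_Ve)(t)\geq0$. If $\mu(t)<-1$, replace $(\mu,r)$ by $(-\mu,-r)$.
\end{proof}

\begin{corollary}\label{c:two}{\rm\bf (codimension two)}
If $\dim V=2$ and $V$ is tight, then $V$ has the sign property. This applies in particular if $\dim V=2$ and $1\in V$.
\end{corollary}
\begin{proof}
The range of $\pi_t$ is a line, on which a homogeneous $f$ is linear. So $f\circ\pi_t=\scal{p}{\cdot}$ for some $p\in V$ orthogonal to $K_t$, and the integral in \eqref{e:bal} is $\scal{K_t}{p}=0$.
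\end{proof}

\begin{example}{\rm\bf (flows on a complete graph)}
Let $m\geq2$, let $\Omega=\{(i,j)\mid1\leq i<j\leq m\}$ carry counting measure, and let $V$ consist of the functions $(i,j)\mapsto\eta_i-\eta_j$. Then $A$, which has codimension $m-1$, is the set of flows with prescribed supplies, and $B$ imposes unit capacities. The two algorithms coincide.
\end{example}
\begin{proof}
Up to a similarity, the vectors $\pm K_\tau$ are the differences of two distinct standard unit vectors in $\RR^m$. They have equal norms, so $p=K_t/\|K_t\|^2$ proves tightness. The reflection in $\{K_t\}^\perp$ permutes the pairs $\pm K_\tau$. The integrand in \eqref{e:bal} is an even function of $K_\tau$ that changes sign under this reflection. Hence $V$ is balanced.
\end{proof}

\begin{remark}
For counting measure, \eqref{e:bal} says that $\sum_{K_\tau\in\Pi}\scal{K_t}{K_\tau}K_\tau$ is a multiple of $K_t$ for each plane $\Pi$ through $0$ and $K_t$. This is the condition defining Veselov's $\vee$-systems \cite{Veselov}, which generalize root systems.
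\end{remark}

\section{Two real eigenvalues: set up and auxiliary results}\label{s:two}

For the system \eqref{e:sys}, $V$ is the solution space of $\chi(-d/dt)p=0$, where $\chi$ is the characteristic polynomial of $D$. Suppose that $n=2$ and that the eigenvalues are real, nonzero and of the same sign. On long horizons, $V$ need not be tight. After an affine change of time, which commutes with both algorithms, we may assume that
\begin{equation}\label{e:ode}
\boxed{\ V=\{p\mid p''+sp'+p=0\}\text{ on }W=[L,U],\quad s=\alpha+\beta,\quad\beta=1/\alpha\geq1.\ }
\end{equation}
Here $\beta^2$ is the ratio of the eigenvalues, so this ratio is at most $4$ exactly when $s\leq5/2$. The equation is translation invariant, and we may put the origin at any point of $W$.

We regard solutions as functions on $\RR$. A nonzero solution has at most one zero, which is simple, and at most one critical point. It is unbounded at $-\infty$ and tends to $0$ at $+\infty$. Consequently,
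\begin{equation}\label{e:shape}
\begin{gathered}
\text{$\{|p|>1\}$ is a left half-line, possibly followed by}\\[-2pt]
\text{one bounded interval on which $p$ has the opposite sign.}
\end{gathered}
\end{equation}
Let $g,h$ be the solutions with $g(0)=h'(0)=0$ and $g'(0)=h(0)=1$. Then $g(t)$ has the sign of $t$, $h'=-g$, and $g'=h-sg$. Hence
\begin{equation}\label{e:int}
(h^2)'=-2hg,\qquad(g^2)'=2(h-sg)g,\qquad(g^2+h^2)'=-2sg^2.
\end{equation}
For $t\neq0$, put $x=h/g$ and $y=(1-h)/g$, and set $y(0)=0$.

\begin{lemma}\label{l:xy}
The function $x$ decreases from $\alpha$ to $-\infty$ on $\left]-\infty,0\right[$ and from $+\infty$ to $\beta$ on $\left]0,+\infty\right[$. The function $y$ increases on $\RR$.
\end{lemma}
\begin{proof}
The Wronskian is $hg'-h'g=e^{-st}$. So $x'=-e^{-st}/g^2$ and $y'=(e^{-st}-g')/g^2$. Since $(e^{st}g')'=-e^{st}g$, we have $e^{st}g'<1$ for $t\neq0$. The limits follow from $x=s+g'/g$.
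\end{proof}

The bound $s\leq5/2$ enters only through the following inequality.

\begin{lemma}\label{l:key}
Let $s\leq5/2$. Suppose that $h+Rg$ equals $-1$ at $t_-<0$ and $1$ at $t_+>0$, and that $h(t_-)>0$. Then $h(t_-)^2+h(t_+)^2\leq1$.
\end{lemma}
\begin{proof}
We have $R=(1-h(t_+))/g(t_+)=(1+h(t_-))/|g(t_-)|$. It suffices to show that
\begin{equation}\label{e:sandwich}
\frac{2}{\sqrt{1-h(t_-)^2}}\leq R+\frac95\leq\frac{2}{h(t_+)}.
\end{equation}

For $t>0$, $h$ decreases from $1$ to $0$. Regard $g$ as a function of $h$; then $dg/dh=s-h/g$. Put $z=h/(1-h)$, $m=2+z/5$, and $\gamma(h)=h/m=h(1-h)/(2-9h/5)$. We compute
\[
\gamma'+\frac h\gamma-\frac52=\frac{z}{5m^2}\Big(2-\frac{3z}{10}+\frac{z^2}{25}\Big)>0.
\]
So $g-\gamma$ has negative derivative wherever it is nonpositive. Since it tends to $0$ as $h\uparrow1$, we have $g\geq\gamma$. At $t_+$, this is the second inequality in \eqref{e:sandwich}.

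On $[t_-,0]$, write instead $h=1-2z^2$ with $0\leq z<1/\sqrt2$, and regard $G=-g$ as a function of $z$. Then $dG/dz=4z(s+h/G)$ for $z>0$. The function $\Gamma(z)=2z(1+9z/5)$ satisfies
\[
\Gamma'-4z\Big(\frac52+\frac h\Gamma\Big)=\frac{2z(10-13z)}{25+45z}>0\qquad(0<z<1/\sqrt2).
\]
So $G-\Gamma$ vanishes at $0$ and has negative derivative wherever it is positive. Hence $G\leq\Gamma$. At $t_-$ we have $R=2(1-z^2)/G$, and therefore
\[
z\Big(R+\frac95\Big)\geq\frac{1-z^2}{1+9z/5}+\frac{9z}5=1+\frac{56z^2}{25+45z}\geq1+\frac{9z^2}{10}\geq\frac1{\sqrt{1-z^2}}.
\]
The last step holds by convexity in $z^2\in[0,1/2]$. As $1-h^2=4z^2(1-z^2)$, this is the first inequality in \eqref{e:sandwich}.
\end{proof}

Assume that $0\in W$. For measurable $E\subseteq W$ and $c\in\RR$, put
\[
I_c(E)=\int_E(x-c)g^2\,dt,
\]
and define $\theta$ by $I_\theta(W)=0$. Call $E$ \emph{high} if $I_\theta(E)\geq0$ and \emph{low} if $I_\theta(E)\leq0$. Considering $c\geq\theta$ and $c\leq\theta$ separately, we see that
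\begin{equation}\label{e:test}
I_c(E)\geq0\geq I_c(W\smallsetminus E)\text{ for some }c\quad\Longrightarrow\quad E\text{ is high}.
\end{equation}
The reversed inequalities imply that $E$ is low. In particular, superlevel sets of $x$ in $W$ are high and sublevel sets are low. Null sets are ignored here.

\begin{lemma}\label{l:high}
Let $s\leq5/2$ and $\lambda=h+Rg$, where $R\in\RR$. Then:
\begin{enumerate}
\item $E^+(\lambda)=\{t\in W\mid\sgn(t)\lambda(t)>1\}$ is high.
\item $E^-(\lambda)=\{t\in W\mid\sgn(t)\lambda(t)<-1\}$ is low.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Write $E=E^+(\lambda)$. For $t>0$, the inequality $\lambda>1$ means $y<R$. It defines an interval $\left]0,t_+\right[$, which is empty if $R\leq0$. If $E$ contains no negative point, it is a superlevel set of $x$ by Lemma~\ref{l:xy}. Otherwise, by \eqref{e:shape}, its negative part is $\left[L,t_-\right[$, where $\lambda(t_-)=-1$.

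Suppose first that $h(t_-)\leq0$, and put $c=x(t_-)\in\left[0,\alpha\right[$. Then $x\geq c$ on $E$ and on $\left]0,+\infty\right[$. Hence $I_c(E)\geq0$ and, by \eqref{e:int},
\[
I_c(W\smallsetminus E)\leq\int_{t_-}^\infty(hg-cg^2)\,dt=-\frac{c\,g(t_-)^2}{2s}(c-\alpha)(c-\beta)\leq0.
\]
So \eqref{e:test} applies.

Now suppose that $h(t_-)>0$. Then $R>0$. If $t_+\geq U$, then $E$ is the superlevel set $\{x>x(t_-)\}$. If $t_+<U$, then \eqref{e:int} and Lemma~\ref{l:key} give
\begin{align*}
2I_0(E)&=h(L)^2-h(t_-)^2+1-h(t_+)^2\geq0,\\
2I_0(W\smallsetminus E)&=h(t_-)^2-1+h(t_+)^2-h(U)^2\leq0,
\end{align*}
and \eqref{e:test} applies again.

(ii): Write $E=E^-(\lambda)$. For $t<0$, the inequality $\lambda>1$ means $y>R$. So if $E$ contains no positive point, it is a sublevel set of $x$. Otherwise, \eqref{e:shape} shows that
$E=\left[L,0\right[\cup(\left]t_1,t_2\right[\cap W)$, where $0<t_1<t_2$ and $\lambda(t_1)=\lambda(t_2)=-1$. If $t_2\geq U$, this is again a sublevel set. Let $t_2<U$. At $t_1$ and $t_2$ we have $-Rg=1+h$, so $g(t_1)>g(t_2)>0$. By \eqref{e:int},
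\begin{align*}
2I_s(E)&=-g(L)^2+g(t_2)^2-g(t_1)^2\leq0,\\
2I_s(W\smallsetminus E)&=g(t_1)^2+g(U)^2-g(t_2)^2\geq0.
\end{align*}
Thus $E$ is low.
\end{proof}

\begin{corollary}\label{c:four}
If $2\leq s\leq5/2$, then the space \eqref{e:ode} has the sign property on every compact interval $W$.
\end{corollary}
\begin{proof}
Let $r\in C(\mu)$ and $e=\med(0,r,Q\mu)$. Wherever the origin is placed in $W$, the function $h-\theta g$ is orthogonal to $g$ and equals $1$ at $0$. It is therefore a positive multiple of $K_0$. With $\phi=e/g$, it follows that $(P_Ve)(0)$ has the sign of
\[
J=\int_W\phi\,(x-\theta)g^2\,dt.
\]
Moreover, $r/g=\rho+r(0)(x-\theta)$ for some constant $\rho$.

\emph{Step 1: if $\mu(0)=1$ and $r(0)\geq0$, then $J\geq0$.}
Put $\phi_0=\med(0,\rho,Q\mu/g)$. Monotonicity of the median gives $(x-\theta)\phi\geq(x-\theta)\phi_0$. For $c>0$, we have
\[
\{Q\mu/g>c\}=E^+(\mu-cg),\qquad\{Q\mu/g<-c\}=E^-(\mu+cg).
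\]
Writing $\phi_0$ as an integral of indicator functions, we get
\[
J\geq\int_0^\rho I_\theta\big(E^+(\mu-cg)\big)\,dc\ \text{ if }\rho\geq0,\qquad
J\geq-\int_0^{-\rho}I_\theta\big(E^-(\mu+cg)\big)\,dc\ \text{ if }\rho<0.
\]
Both bounds are nonnegative by Lemma~\ref{l:high}.

\emph{Step 2: if $0$ is an endpoint of $W$, $\mu(0)>1$, and $\mu\geq-1$ on $W$, then $J\geq0$.}
On $W\smallsetminus\{0\}$, the functions $x$, $r/g$ and
\[
(\mu-1)/g=\mu'(0)+(\mu(0)-1)x-y
\]
are nonincreasing. Also, $g$ has constant sign there and $Q\mu=\max\{\mu-1,0\}$. So $\phi$ is nonincreasing, and $J\geq0$ by Chebyshev's integral inequality for the measure $g^2dt$.

\emph{Step 3.} By \eqref{e:shape}, a nonempty $S(\mu)$ consists of one or two intervals. If there is one, we may assume that $\mu>1$ on it. Steps 1 and 2 show that $P_Ve\geq0$ at both of its endpoints. Then $P_Ve\geq0$ between them, because a nonzero solution has at most one zero.

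If there are two, we may assume that $\mu<-1$ on the left one and $\mu>1$ on the right one. Apply Step 1 to $(-\mu,-r)$ at the left end of the gap between them, and to $(\mu,r)$ at its right end. Either $P_Ve=0$, or $P_Ve$ changes sign from negative to positive in the closed gap and has no other zero. In all cases $P_Ve\in C(\mu)$.
\end{proof}

\section{Two obstructions: auxiliary results}\label{s:obs}

To prove that MAP fails, it is not enough to show that its iterates differ from Dykstra's; we must examine its limit. In this section, $V$ is a finite-dimensional space of real analytic functions on $[0,T]$. Given $\lambda^*\in V$, we choose the data
\begin{equation}\label{e:data}
\boxed{\ u^*=P_B\lambda^*,\qquad v=P_Vu^*.\ }
\end{equation}
Then $u^*\in A\cap B$, and $u^*=P_{A\cap B}(\lambda^*)=P_{A\cap B}(0)$ because $\lambda^*\perp A-A$. For the MAP sequence, write
\[
r_k=v-P_Vu_k,\qquad e_k=Q(u_k+r_k).
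\]
Then $u_{k+1}=u_k+r_k-e_k$ and $r_{k+1}=P_Ve_k$. Pointwise, $e_k$ lies between $0$ and $r_k$. In particular, $(\|r_k\|)$ is nonincreasing.

\begin{lemma}\label{l:end}
Suppose that $K_0$ and $K_T$ are linearly independent and that some $p\in V$ satisfies
\[
|p(0)|=p(T)=1,\qquad|p|<1\text{ on }\left]0,T\right[,\qquad p'(T)>0,\qquad p(0)K_T(0)<0.
\]
Then MAP fails for some data.
\end{lemma}
\begin{proof}
Take $w\in V$ with $w(0)=p(0)$ and $w(T)=0$, and let $\lambda^*=p+\varepsilon w$. For small $\varepsilon>0$, the set $S(\lambda^*)$ is nonempty, it shrinks to $\{0\}$ as $\varepsilon\downarrow0$, and $\lambda^*$ has the sign of $p(0)$ on it. Hence
\[
v(T)=1-\scal{K_T}{Q\lambda^*}>1,
\]
so $e_0=Qv>0$ near $T$. We show that this first clipping is never undone.

Fix a nondegenerate compact interval $J\subseteq\left]0,T\right[$ and $\delta\in\left]0,1/4\right]$ with $|p|\leq1-2\delta$ on $J$. Put $\lambda_k=\sum_{j<k}r_j$, so that $u_k=\lambda_k-\sum_{j<k}e_j$. We claim that, for small $\varepsilon$,
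\begin{equation}\label{e:close}
\|\lambda_k-p\|_\infty\leq\delta\qquad\text{for all }k\geq1.
\end{equation}
This holds for $\lambda_1=v$. If it holds up to $k$, then nothing has been clipped on $J$, so $u_k=\lambda_k$ there. Also $u^*=\lambda^*$ on $J$, and $\|r_k\|\leq\|u_k-u^*\|\leq\|v-u^*\|$. Thus $\|\lambda_{k+1}-\lambda^*\|_{L^2(J)}\leq2\|v-u^*\|$. This bound does not depend on $k$ and tends to $0$ with $\varepsilon$. Equivalence of norms on $V$ completes the induction.

On $\{p\geq0\}$, another induction gives $e_k\geq0$ and $\sum_{j\leq k}e_j\leq\delta$. Indeed, $u_k+r_k\geq-2\delta>-1$ by \eqref{e:close}, and where $e_k>0$ we have $\sum_{j\leq k}e_j=\lambda_{k+1}-1\leq\delta$.

Suppose that $u_k\rightharpoonup u^*$. Restriction to $J$ gives $\lambda_k\to\lambda^*$. So $\sum_{j<k}e_j\rightharpoonup Q\lambda^*$, which vanishes near $T$. But these sums are at least $e_0>0$ near $T$, a contradiction.
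\end{proof}

The second obstruction comes from the tail of the MAP sequence.

\begin{lemma}\label{l:eig}
Suppose that $\dim V=2$ and $1\notin V$. Let $\lambda^*\in V$ be such that $S=S(\lambda^*)$ and $F=\{|\lambda^*|<1\}$ are nonempty. Suppose that the cone $C(\lambda^*)$ has opening angle at most $\pi/3$ and contains no eigenvector of $M\colon V\to V\colon p\mapsto P_V(1_Sp)$. Then MAP fails for the data \eqref{e:data}.
\end{lemma}
\begin{proof}
Suppose that $u_k\rightharpoonup u^*$.

\emph{Step 1: the size of the tail.}
No $r_k$ vanishes (compare \cite[Theorem~7]{LTT}). First, $v\notin B$, for otherwise $u^*=v$ would be an element of $V$ equal to $\pm1$ on an interval. In particular $r_0\neq0$. If $r_k\neq0=r_{k+1}$, then $\|e_k\|^2\leq\scal{e_k}{r_k}=\scal{r_{k+1}}{r_k}=0$. So $u_k+r_k\in B$, and $k\geq1$. As $e_{k-1}$ is normal to $B$ at $u_k$, we get $\|r_k\|^2=\scal{e_{k-1}}{r_k}\leq0$, which is absurd.

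Next we use a standard regularity argument (see \cite{BB}). Perturbing $u^*$ on a compact interval in $F$ shows that $P_V(B)$ contains a closed ball in $V$ of some radius $\varepsilon>0$ about $v$. Choose $b\in B$ with $P_Vb=v+\varepsilon r_k/\|r_k\|$. Then $(\varepsilon u_k+\|r_k\|b)/(\varepsilon+\|r_k\|)\in A\cap B$. So the distance $d_k$ from $u_k$ to $A\cap B$ satisfies $\|r_k\|\leq d_k\leq(2\sqrt T/\varepsilon)\|r_k\|$. Since $d_{k+1}^2\leq d_k^2-\|r_k\|^2$, there is a constant $\kappa$ such that
\begin{equation}\label{e:tail}
\sum_{j\geq k}\|r_j\|_\infty+\sum_{j\geq k}\|r_j\|\leq\kappa\|r_k\|\qquad\text{for all }k.
\end{equation}
As $|u_{k+1}-u_k|\leq|r_k|$, we have $u_k\to u^*$ uniformly.

Put $\rho_k=\sum_{j\geq k}r_j$. For $j\geq k$, the identity $P_V(u_j-u_k)=r_k-r_j$ gives
\[
\|u_{j+1}-u_k\|^2\leq\|u_j+r_j-u_k\|^2\leq\|u_j-u_k\|^2+2\scal{r_j}{r_k}.
\]
Summing, $\|r_k\|^2\leq\|u^*-u_k\|^2\leq2\scal{\rho_k}{r_k}$. Therefore
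\begin{equation}\label{e:lower}
\|\rho_k\|\geq\tfrac12\|r_k\|>0.
\end{equation}

\emph{Step 2: the amount still to be clipped.}
Put
\[
m_k=\sum_{j\geq k}e_j=\rho_k+u_k-u^*.
\]
Then $P_Vm_k=\rho_{k+1}$ and $\|m_k\|_\infty\leq\kappa\|r_k\|$. Fix $l$ so large that $\|u_k-u^*\|_\infty<1$ for all $k\geq l$. On $\{\lambda^*>1\}$ and for $k\geq l$, we have $e_k\geq0$, and hence $0\leq m_{k+1}\leq\min\{m_k,\rho_{k+1}\}$. At each point, either $e_k=0$ or $u_{k+1}=1$, so the last inequality is an equality. The same holds with reversed signs on $\{\lambda^*<-1\}$. Thus, for $k>l$,
\[
\rho_k\in C(\lambda^*),\qquad m_k=\sgn(\lambda^*)\min\{|m_l|,|\rho_{l+1}|,\dots,|\rho_k|\}\quad\text{on }S.
\]

The function $m_l$ has only finitely many zeros in $S$. To see this, fix $t\in S$ and let $j\leq l$ be the largest index with $j=0$ or $e_{j-1}(t)\neq0$. Then $u_j(t)\in\{-1,0,1\}$, so $m_l(t)=m_j(t)$ differs from $\rho_j(t)$ by an integer in $[-2,2]$. By \eqref{e:lower} and $1\notin V$, each of $\rho_0,\dots,\rho_l$ is a nonconstant analytic function, so it takes these values only finitely often.

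Let $\widetilde m_k=1_S\sgn(\lambda^*)\min_{l<j\leq k}|\rho_j|$. Since $\rho_k\to0$, at almost every point of $S$ we have $m_k=\widetilde m_k$ for large $k$. At each point of $F$, both vanish for large $k$. The set $\{|\lambda^*|=1\}$ is finite. By \eqref{e:tail} and dominated convergence,
\begin{equation}\label{e:asym}
\rho_{k+1}=P_V\widetilde m_k+o(\|r_k\|).
\end{equation}

\emph{Step 3: the tail rotates out of the cone.}
Parametrize the unit vectors $p_\omega$ of $C(\lambda^*)$ by their angle $\omega$, which runs through a compact interval. Let $p_\omega^\perp$ be $p_\omega$ rotated by $\pi/2$. By hypothesis, $\scal{Mp_\omega}{p_\omega^\perp}$ never vanishes. Orient $V$ so that it is at most $-\eta$ for some $\eta>0$.

Let $\omega_j$ be the angle of $\rho_j$, and put $\omega=\sup_{j>l}\omega_j$ and $p=p_\omega$. For $l<j\leq k$, we can write $\rho_j=\sigma_jp-c_jp^\perp$, where $c_j\geq0$ and, by \eqref{e:lower},
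$\sigma_j\geq\frac12\|\rho_j\|\geq\frac14\|r_k\|$. Almost everywhere on $S$,
\[
\widetilde m_k=p\,\phi(p^\perp/p),\qquad\text{where }\phi(z)=\min_{l<j\leq k}(\sigma_j-c_jz).
\]
Since $\phi$ is nonincreasing, $z\phi(z)\leq z\phi(0)$ for all $z$. Hence
\[
\scal{\widetilde m_k}{p^\perp}\leq\phi(0)\int_Sp\,p^\perp\leq-\tfrac14\eta\|r_k\|.
\]
By \eqref{e:asym} and \eqref{e:tail}, $\sin(\omega_{k+1}-\omega)\leq-\eta/(5\kappa)$ for large $k$. Therefore
\[
\limsup_k\omega_k\leq\sup_{j>l}\omega_j-\frac{\eta}{5\kappa}.
\]
Letting $l\to\infty$ gives a contradiction.
\end{proof}

\section{Control systems: main results}\label{s:main}

We return to the system \eqref{e:sys}.

\subsection*{When MAP finds the optimal control}

\begin{theorem}\label{t:good}{\rm\bf (coincidence)}
Suppose that $n=1$, or that $n=2$ and $D$ satisfies one of these conditions:
\begin{enumerate}
\item $\det D=0$;
\item $\tr D=0<\det D$;
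\item the eigenvalues are real and nonzero, with ratio in $[1/4,4]$.
\end{enumerate}
Then MAP and Dykstra's algorithm coincide for every horizon and all boundary data. If $n=2$ and $\det D>0$, they coincide for all sufficiently small $T$ and all boundary data. In these cases, MAP converges in norm to the optimal control whenever the data are feasible.
\end{theorem}
\begin{proof}
By Lemma~\ref{l:coin} and Fact~\ref{f:BD}, it suffices to verify the sign property. For $n=1$ this is Remark~\ref{r:one}, and in case (iii) it is Corollary~\ref{c:four}.

In the remaining cases, let $h$ solve $\chi(-d/dt)h=0$ with $h(0)=1$ and $h'(0)=0$. If $|h|\leq1$ on $[-T,T]$, then the translates of $h$ show that $V$ is tight, and Corollary~\ref{c:two} applies. In case (i), $h=1$. In case (ii), $h$ is a cosine. If $\det D>0$, then $h''(0)=-\det D<0$, so the bound holds for small $T$.
\end{proof}

\begin{corollary}{\rm\bf (double integrator)}
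For $\xi_1'=\xi_2$, $\xi_2'=u$, the two algorithms coincide for every horizon and all boundary data.
\end{corollary}

\begin{remark}
\leavevmode
\begin{enumerate}
\item For the double integrator, $V$ consists of the affine functions. Since Corollary~\ref{c:two} allows any finite measure, coincidence persists when the integrals are replaced by a quadrature rule with positive weights and the projections are taken in the resulting inner product.
\item When the algorithms coincide on feasible data, the stalling found in \cite{BBHK} cannot occur. If $b_{k+1}=b_k$, then $b_k$ is fixed by $P_BP_A$, so it is already the limit.
\end{enumerate}
\end{remark}

\subsection*{When MAP converges to the wrong control}

\begin{theorem}\label{t:bad}{\rm\bf (failure)}
MAP fails for some feasible boundary data in each of the following cases:
\begin{enumerate}
\item $n\geq3$, and $T$ is sufficiently small;
\item $n=2$, $\det D<0$, and $T$ is arbitrary;
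\item $n=2$, the eigenvalues are real, nonzero and of the same sign, their ratio is outside $[1/4,4]$, and $T$ is sufficiently large.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Rescale $[0,T]$ to $[-1,1]$. As $T\downarrow0$, the differential equation defining $V$ tends to $p^{(n)}=0$. So a suitable basis of $V$ converges in $C^1$ to $1,t,\dots,t^{n-1}$. In the limit space, the Legendre polynomials give
\[
K_1(-1)=\sum_{j=0}^{n-1}(-1)^j\big(j+\tfrac12\big)=(-1)^{n-1}\frac n2.
\]
The hypotheses of Lemma~\ref{l:end} hold there with $p=t$ if $n$ is odd, and with $p=t^2$ if $n$ is even. For small $T$, the space $V$ contains a $C^1$-close function with the same endpoint values, and the hypotheses persist.

(ii): Here $V$ is spanned by an increasing and a decreasing exponential. The element $p$ with $p(0)=p(T)=1$ is a positive combination of the two, so it is positive and strictly convex. The basis of $V$ with endpoint values $(1,0)$ and $(0,1)$ is positive on $\left]0,T\right[$. The number $K_T(0)$ is the off-diagonal entry of the inverse of its Gram matrix, and is thus negative. Lemma~\ref{l:end} applies.

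(iii): Use \eqref{e:ode}, where now $\beta>2$. Let $L<0$ be the zero of $h$. We first compute with $W=\left[L,+\infty\right[$. Let $\lambda^*=h+Rg$ and let $R\to\infty$. Then
\[
S=\left[L,t_-\right[\cup\left]0,t_+\right[,\qquad F=\left]t_-,0\right[\cup\left]t_+,+\infty\right[,
\]
where $t_-\to0$ and $t_+\to\infty$. Moreover,
\[
R|g(t_-)|=1+h(t_-)\leq2,\qquad Rg(t_+)=1-h(t_+)\to1.
\]
Each nonzero element of $C(\lambda^*)$ is a positive multiple of some $p=g(\cdot-\tau)$ with $\tau\in[t_-,0]$. The estimates below are uniform in $\tau$. We have $p\to g$, so the opening angle of the cone tends to $0$. We also have $|p(t_-)|\leq2/R$. From $p=p(0)h+p'(0)g$, $p(0)=O(1/R)$ and $p'(0)\to1$, we get $Rp(t_+)\to1$.

Put $\Theta_E(p)=-\int_Epp'\big/\int_Ep^2$. If $p$ is an eigenvector of $M$, then $P_V(1_Fp)$ is a multiple of $p$. Since $p'\in V$, this forces $\Theta_F(p)=\Theta_W(p)$. By \eqref{e:int} and $h(L)=0$, we have $\Theta_W(p)\to\Theta_W(g)=s$. On the other hand,
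\begin{equation}\label{e:five}
-2\int_Fpp'=p(t_-)^2-p(0)^2+p(t_+)^2\leq\frac{5+o(1)}{R^2},
\end{equation}
while \eqref{e:int} and Lemma~\ref{l:xy} give
\begin{equation}\label{e:beta}
2s\int_Fp^2\geq g(t_+-\tau)^2+h(t_+-\tau)^2\geq(1+\beta^2)p(t_+)^2=\frac{1+\beta^2+o(1)}{R^2}.
\end{equation}
Hence $\Theta_F(p)\leq5s/(1+\beta^2)+o(1)$, and $5s/(1+\beta^2)<s$ because $\beta>2$.

Fix $R$ so large that the opening angle is less than $\pi/3$ and $\Theta_F(p)<\Theta_W(p)$ for all $\tau\in[t_-,0]$. By compactness, both strict inequalities persist on $W=[L,U]$ for all large $U$. Lemma~\ref{l:eig} applies.
\end{proof}

\subsection*{The classification}

\begin{theorem}\label{t:real}{\rm\bf (real eigenvalues)}
For a system \eqref{e:sys} in which $D$ has only real eigenvalues, the following are equivalent:
\begin{enumerate}
\item MAP converges weakly to the optimal control for every horizon and all feasible boundary data.
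\item MAP and Dykstra's algorithm coincide for every horizon and all boundary data.
\item Either $n=1$, or $n=2$ and the eigenvalues include $0$ or have ratio in $[1/4,4]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{t:good} gives (iii)$\Rightarrow$(ii), and Fact~\ref{f:BD} gives (ii)$\Rightarrow$(i). If (iii) is false, then one of the cases of Theorem~\ref{t:bad} applies, so (i) is false.
\end{proof}

\begin{theorem}{\rm\bf (short horizons)}
For every system \eqref{e:sys} there is $T_0>0$ such that, for each $T\in\left]0,T_0\right[$, the following are equivalent:
\begin{enumerate}
\item MAP converges weakly to the optimal control for all feasible boundary data.
\item MAP and Dykstra's algorithm coincide for all boundary data.
\item Either $n=1$, or $n=2$ and $\det D\geq0$.
\end{enumerate}
\end{theorem}
\begin{proof}
This follows from Theorem~\ref{t:good}, Fact~\ref{f:BD}, and Theorem~\ref{t:bad}(i)--(ii).
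\end{proof}

\section{Conclusion}\label{s:conc}

For the oscillator $\xi''+2\zeta\xi'+\xi=u$, we have shown that MAP succeeds on every horizon if $\zeta=0$ or $1\leq\zeta\leq5/4$, and that it can fail if $\zeta>5/4$. One might expect success for all $\zeta\in[0,5/4]$. This is false.

\begin{example}{\rm\bf (just below critical damping)}
If $\zeta<1$ is sufficiently close to $1$, then on every sufficiently long horizon MAP fails for some feasible data.
\end{example}
\begin{proof}
Let $s=2\zeta\uparrow2$, and define $g$ and $h$ as in Section~\ref{s:two}. The identities \eqref{e:int} remain valid, and $(g,h)\to(te^{-t},(1+t)e^{-t})$ uniformly and in $L^2$ on $\left[-2,+\infty\right[$. Every solution satisfies $p(t+\Pi)=-qp(t)$, where $\Pi=\pi/\sqrt{1-\zeta^2}$ and $q=e^{-\zeta\Pi}\to0$.

Repeat the proof of Theorem~\ref{t:bad}(iii), with $L$ the zero of $h$ near $-1$ and with $R=5/(2q)$. The first positive lobe of $\lambda^*=h+Rg$ has height $(1/e+o(1))R$. All later lobes have height at most $5/(2e)+o(1)<1$. So $S$ and $F$ have the same form as before, with $t_+<\Pi$. The opening angle again tends to $0$, we have $\Theta_W(p)=s+o(1)$, and \eqref{e:five} is unchanged. In place of \eqref{e:beta}, use
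\[
2s\int_Fp^2\geq2s\int_\Pi^\infty p^2=(1+o(1))q^2=\frac{25/4+o(1)}{R^2}.
\]
Thus $\Theta_F(p)\leq4s/5+o(1)$, and the proof ends as before.
\end{proof}

We close with three open problems.
\begin{itemize}
\item For which $\zeta\in\left]0,1\right[$ does MAP succeed on every horizon? An answer would remove the restriction to real eigenvalues from Theorem~\ref{t:real}.
\item For finite $\Omega$, is there a geometric characterization of the spaces with the sign property?
\item Theorem~\ref{t:bad} does not measure the loss. For a system of order $n$, by what factor can the energy of the limit of MAP exceed the minimum?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{BB} H.H.\ Bauschke and J.M.\ Borwein, On the convergence of von Neumann's alternating projection algorithm for two sets, \emph{Set-Valued Analysis} 1 (1993), 185--212.

\bibitem{BBHK} H.H.\ Bauschke, R.S.\ Burachik, D.B.\ Herman, and C.Y.\ Kaya, On Dykstra's algorithm: finite convergence, stalling, and the method of alternating projections, \emph{Optimization Letters} 14 (2020), 1975--1987. Numbering refers to arXiv:2001.06747.

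\bibitem{BBK} H.H.\ Bauschke, R.S.\ Burachik, and C.Y.\ Kaya, Constraint splitting and projection methods for optimal control of double integrator, in \emph{Splitting Algorithms, Modern Operator Theory, and Applications}, Springer, 2019. arXiv:1804.03767.

\bibitem{BD} J.P.\ Boyle and R.L.\ Dykstra, A method for finding projections onto the intersection of convex sets in Hilbert spaces, in \emph{Advances in Order Restricted Statistical Inference}, Springer, 1986, 28--47.

\bibitem{Bregman} L.M.\ Bregman, The method of successive projection for finding a common point of convex sets, \emph{Soviet Mathematics Doklady} 6 (1965), 688--692.

\bibitem{BCK} R.S.\ Burachik, B.I.\ Caldwell, and C.Y.\ Kaya, Douglas--Rachford algorithm for control-constrained minimum-energy control problems, arXiv:2210.17279.

\bibitem{GM} N.\ Gaffke and R.\ Mathar, A cyclic projection algorithm via duality, \emph{Metrika} 36 (1989), 29--54.

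\bibitem{Han} S.-P.\ Han, A successive projection method, \emph{Mathematical Programming} 40 (1988), 1--14.

\bibitem{LTT} D.R.\ Luke, M.\ Teboulle, and N.H.\ Thao, Necessary conditions for linear convergence of iterated expansive, set-valued mappings, \emph{Mathematical Programming} 180 (2020), 1--31.

\bibitem{Veselov} A.P.\ Veselov, Deformations of the root systems and new solutions to generalised WDVV equations, \emph{Physics Letters A} 261 (1999), 297--302.

\bibitem{VK} C.\ Vestini and I.\ Kempf, Fast-forwarding stalling in Dykstra's algorithm, arXiv:2511.18132.

\end{thebibliography}

\end{document}
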